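# The Relative Occurrences of the T-Rex Selector: Exact Asymptotics and Power Beyond the Optimally Tuned Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Terminating-Random Experiments (T-Rex) selector reruns a forward selection method with fresh dummy predictors and lets the runs vote. The dummies were introduced to calibrate the false discovery rate. We ask whether they can also add power. For Gaussian designs in the proportional regime, with the Lasso as forward selector, we prove that the inclusion probability of each variable is an explicit function of its coefficient plus Gaussian noise. The approximation has small relative error down to polynomially small probabilities. Three consequences follow. First, for every signal distribution, a vote with suitably few dummies strictly outperforms every coordinatewise selection rule based on the optimally tuned Lasso. Second, the null law of the votes has one unknown parameter, the correlation $\rho$ of two residuals. This gives an estimator of the false discovery proportion that is asymptotically exact up to the proportion of nulls. Third, the vote can recover a support of linear size exactly, and the sharp threshold for the number of experiments is $p^{\rho/(1-\rho)}$. With LARS in place of the Lasso, no polynomial number suffices.

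## I. Introduction and Motivation

The T-Rex selector of Machkour, Muma and Palomar [1] appends $L$ random dummies to $p$ predictors and follows a solution path until $T$ dummies are included. It repeats this $K$ times and keeps the variables that occur often enough. Later work has lowered its cost [2] and has replaced its conservative error estimate by a learned one, without a guarantee [3]. To our knowledge, the information carried by the votes has not been determined.

One might expect the vote to be no better than the path it repeats, since dummies are pure noise and a vote discards the fitted magnitudes. Under linear sparsity, the Lasso path makes false discoveries early [4] and cannot recover the signed support [5]. Thresholding an optimally tuned Lasso does better [6]. Hidmi and Weinstein [7] recently identified the best of all rules that rank variables by a function of their Lasso coefficient. We show that the vote can beat this benchmark.

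The closest earlier work is by Takahashi [8], following Obuchi and Kabashima [9]. He used the nonrigorous replica method to study derandomized knockoffs. For $L=p$ and a fixed penalty, his equations correspond to (2)–(4) below, and he predicted the split of the effective noise into a shared part and a part specific to each run. A single Lasso fit with dummies is analyzed in [10], and rigorous correlation equations for subsampled estimators appear in [11]. Noise features have been used to improve ensembles in [12], [13]. Voting over resampled Lasso supports goes back to [14], [15].

This paper proves the following results.

1. The inclusion probabilities are functions of a Gaussian sequence model, with relative error bounds and with the actual random termination rule (Theorem 1). This yields exact error limits and a consistent calibration (Corollaries 1 and 2).
2. For every signal law, noise level and aspect ratio, dummies and voting strictly improve on every coordinatewise Lasso rule (Theorem 2).
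3. Exact recovery by voting has sharp thresholds in the number of experiments and in the signal strength (Theorem 3). It fails for LARS (Proposition 1).

The proofs combine the single-fit bounds of Miolane and Montanari [16], which refine [17], with leave-one-out arguments in the tradition of [18]. One step is a relative-error version of the projection principle of Diaconis and Freedman [19].

*Notation:* $Z$ and $W$ are independent standard normal variables with density $\phi$. Soft thresholding is $\eta(u;\theta)=\operatorname{sign}(u)(|u|-\theta)_+$. Unmarked norms are Euclidean. Limits of random quantities are in probability.

*Organization:* Section II gives the setting, Section III the results, and Section IV some examples. Section V concludes. The Appendix contains the deferred proofs.

## II. The T-Rex Selector in the Proportional Regime

### A. FDP and TPP

Let $y=X\beta+w$. The matrix $X\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1/n)$ entries, $\beta$ is deterministic, and $w\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The support $\mathcal A$ of $\beta$ has size $p_1$. Its elements are called active and the other variables null.

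If $R$ variables are selected and $V$ of them are null, the false discovery proportion and true positive proportion are
$$\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{TPP}=\frac{R-V}{p_1}.$$
The false discovery rate (FDR) is $\mathbb E[\mathrm{FDP}]$. We call $V/(p-p_1)$ the *null rate*.

### B. Methodology

Let $D_1,\dots,D_K\in\mathbb R^{n\times L}$ have i.i.d. $\mathcal N(0,1/n)$ entries, independently of the data. We use the Lasso version of the selector in [1]. Experiment $k$ follows the path
$$\hat b_k(\lambda)=\arg\min_b\ \tfrac12\|y-[X\ D_k]b\|^2+\lambda\|b\|_1,\tag{1}$$
whose residual is $r_k(\lambda)$. It terminates at the supremum $\lambda_k$ of the penalties at which at least $T$ dummy coefficients are nonzero. Let $\varsigma_{kj}\in\{-1,0,1\}$ be the sign of $\hat b_{kj}(\lambda_k)$, or zero if there is no such penalty.

**Definition 1 (Relative occurrence).** The relative occurrence of variable $j\le p$ and its signed version are
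$$\Phi(j)=\frac1K\sum_k|\varsigma_{kj}|,\qquad \Psi(j)=\frac1K\sum_k\varsigma_{kj}.$$
The vote at level $v\in[1/2,1)$ selects $\{j:\Phi(j)>v\}$. A variable with $\Phi(j)=1$ is called *unanimous*.

**Assumption A-1.** As $p\to\infty$, the positive numbers $\delta=n/p$, $\ell=L/p$ and $\sigma$ are fixed, and $T/L\to t\in(0,1)$. The empirical law of $\beta$ converges weakly on $[-\infty,\infty]$ to that of a variable $B$. Moreover, $\|\beta\|_\infty\le p^{o(1)}$ and $p_1/p\to\epsilon=\mathbb P(B\ne0)\in(0,1)$. The signals are either *moderate*, with $\|\beta\|^2=O(p)$, or *strong*, with $\min_{j\in\mathcal A}|\beta_j|\to\infty$.

### C. State Equations

Define $a>0$ by $\mathbb P(|Z|>a)=t$. The risk $Q(m,a)=\mathbb E[(\eta(m+Z;a)-m)^2]$ increases with $|m|$ to $Q(\infty,a)=1+a^2$. Put $\theta=a\tau$ and $H(b,u)=\eta(b+u;\theta)-b$, with $H(\pm\infty,u)=u\mp\theta$. Consider
$$1=\frac{\sigma^2}{\tau^2}+\frac{\mathbb EQ(B/\tau,a)+\ell Q(0,a)}{\delta},\tag{2}$$
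$$\chi=1-\frac{\mathbb P(|B+\tau Z|>\theta)+\ell\,\mathbb P(|Z|>a)}{\delta},\tag{3}$$
$$\rho=G(\rho):=\frac{\sigma^2}{\tau^2}+\frac{\mathbb E[H(B,\tau Z_1)H(B,\tau Z_2)]}{\delta\tau^2}.\tag{4}$$
Here $Z_1,Z_2$ are standard normal with correlation $\rho$, and $B$ is independent of all Gaussian variables. The right side of (2) strictly decreases in $\tau$, so there is at most one solution.

**Assumption A-2.** The pair $(\ell,t)$ is *admissible*: (2) has a solution $\tau<\infty$, and $\chi>0$.

Gaussian differentiation gives
$$G'(\rho)=\delta^{-1}\mathbb P(|B+\tau Z_1|>\theta,\ |B+\tau Z_2|>\theta)\le1-\chi-\ell t/\delta.\tag{5}$$
Also $G(0)>0$ and $G(1)=1-\ell Q(0,a)/\delta<1$. Thus $G$ is a contraction of $[0,1]$ with a unique fixed point $\rho\in(0,1)$. Set
$$s^2=\rho\tau^2,\qquad \omega^2=(1-\rho)\tau^2,\qquad \pi_\varsigma(u)=\mathbb P\big(\operatorname{sign}\eta(u+\omega W;\theta)=\varsigma\big).$$
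The function $\pi_0$ is even and strictly decreasing on $[0,\infty)$. The function $\pi_1-\pi_{-1}$ is strictly increasing.

**Remark 1.** For moderate signals, every $\ell$ is admissible when $t$ is small. For strong signals, (2) is solvable exactly when
$$M(a):=\epsilon(1+a^2)+(1-\epsilon+\ell)Q(0,a)<\delta.\tag{6}$$
A direct computation gives $\delta(1-\chi)=M-aM'/2$, so (6) implies $\chi>0$ at the minimizer of $M$. Admissible pairs therefore exist throughout the Donoho–Tanner region, which is defined by $\min_aM(a)<\delta$ at $\ell=0$.

### D. Problem Statement

For the ordinary Lasso with penalty $\lambda$, let $(\tau_0,a_0,\chi_0)$ solve (2) and (3) with $\ell=0$ and $\lambda=\chi_0a_0\tau_0$. The coordinatewise rules of [4], [6], [7] have limiting null rate and TPP of the form
$$\mathbb P(\tau_0Z\in E),\qquad \mathbb P(B+\tau_0Z\in E\mid B\ne0)\tag{7}$$
for a set $E\subset\mathbb R$. Thresholding corresponds to $E=\{|u|>z\tau_0\}$ with $z\ge a_0$, and the Lasso support to $z=a_0$.

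*Can a vote over Lasso paths with pure-noise dummies do better than (7), and how much can more experiments achieve?*

## III. Main Results

Assumptions A-1 and A-2 hold throughout, except that Theorem 2 chooses $(\ell,t)$ itself.

### A. The Law of the Relative Occurrences

In Theorem 1, the parameters are computed from the empirical law of $\beta$ and from $t=T/L$. They converge to their limiting values by Lemma 1. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-n^c}$ for some $c>0$ and all large $n$.

**Theorem 1 (Gaussian representation).** Fix $m>0$. There are $c>0$ and standard normal variables $Z_1,\dots,Z_p$, determined by $(X,w)$, with the following properties.

(i) W.o.p., simultaneously for all $j$ and $\varsigma$,
$$\mathbb P(\varsigma_{1j}=\varsigma\mid X,y)=\big(1+O(n^{-c})\big)\,\pi_\varsigma(\beta_j+sZ_j)+O(n^{-m}).$$

(ii) Uniformly in $i\ne j$, the pair $(Z_i,Z_j)$ is w.o.p. within $n^{-c}$ of a pair of independent standard normal variables.

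The proof is in Appendix B. A single experiment sees $\beta_j$ through noise of variance $s^2+\omega^2$. Repetition averages out the part $\omega^2$. That part also acts as a dither, so the frequency of inclusion reveals the magnitude $|\beta_j+sZ_j|$.

**Corollary 1 (Error limits).** Define
$$F_v(b)=\begin{cases}\mathbb P\big(\mathrm{Bin}(K,1-\pi_0(b+sZ))>Kv\big),&K\text{ fixed},\\ \mathbb P\big(1-\pi_0(b+sZ)>v\big),&K\to\infty.\end{cases}$$
Then the vote at level $v$ satisfies $V/p\to(1-\epsilon)F_v(0)$ and $R/p\to\mathbb EF_v(B)$.

If $K\to\infty$ and $I$ is an interval with endpoints in $(-1,1)\cup\{\pm\infty\}$, the same holds for the rule $\Psi(j)\notin I$, with $F(b)=\mathbb P((\pi_1-\pi_{-1})(b+sZ)\notin I)$.

This is also proved in Appendix B.

### B. FDP Estimation

The number $F_v(0)$ depends only on $K,v,a,\rho$, because
$$\pi_0(sZ)=\mathbb P\big(|\sqrt\rho\,Z+\sqrt{1-\rho}\,W|\le a\mid Z\big).$$
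Let $\hat\rho$ be the cosine of the angle between $r_1(\lambda_1)$ and $r_2(\lambda_2)$. Let $\hat F_v$ be $F_v(0)$ evaluated at $\hat\rho$ and $t=T/L$.

**Corollary 2 (Calibration).** The estimator $\widehat{\mathrm{FDP}}=p\hat F_v/(R\vee1)$ satisfies
$$\mathrm{FDP}/\widehat{\mathrm{FDP}}\to1-\epsilon.$$
Suppose $(v,\ell,t)$ is chosen from a fixed finite set of admissible values by any data-dependent rule with $\widehat{\mathrm{FDP}}\le\alpha$, and nothing is selected if no value qualifies. Then $\limsup\mathrm{FDR}\le(1-\epsilon)\alpha$.

*Proof.* Lemmas 5 and 6, with (A.1) and (A.2), give $\hat\rho\to\rho$. The number $F_v(0)$ is positive and continuous in $(a,\rho)$, so Corollary 1 gives the first claim. The convergence is uniform over a finite set, and $\mathrm{FDP}\le1$. This gives the second. ∎

### C. Power Gain from Dummies

**Theorem 2 (Strict improvement).** Let the signals be moderate, and fix any $\lambda>0$. There are admissible pairs $(\ell,t)$, with $\ell$ rational and arbitrarily small, for which $s<\tau_0$ and the following hold as $p,K\to\infty$.

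(i) For every threshold $z\ge a_0$, some voting level $v\in(1/2,1)$ has the same limiting null rate as the thresholded Lasso, a strictly larger TPP, and a strictly smaller FDP.

(ii) For every Borel set $E$ with $0<\mathbb P(\tau_0Z\in E)<1$, some rule $\Psi(j)\notin I$ improves on (7) in the same sense.

In particular, $\lambda$ may be the optimal penalty and $E$ the oracle region of [7].

*Proof.* **Step 1: smoothing lowers the risk.** Put $\eta_\nu(u)=\mathbb E\eta(u+\sqrt\nu W;a_0)$ and
$$g_\nu(x)=\frac{\sigma^2}{x^2}+\frac1\delta\,\mathbb E\big[(\eta_\nu(B/x+Z)-B/x)^2\big].$$
This function is jointly continuous. Also, $g_0$ is strictly decreasing and $g_0(\tau_0)=1$. We have
$$\eta_\nu(u)-\eta_0(u)=k_\nu(u-a_0)-k_\nu(u+a_0),\qquad k_\nu(u)=\mathbb E(\sqrt\nu W-|u|)_+.$$
Here $2k_\nu/\nu$ is a probability density that concentrates at zero, and $\int k_\nu^2=O(\nu^{3/2})$.

Write $B_0=B/\tau_0$. The function $u\mapsto\mathbb E[(\eta_0(u)-B_0)\phi(u-B_0)]$ is bounded and continuous, and $\eta_0(\pm a_0)=0$. Expanding the square gives
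$$g_\nu(\tau_0)=1-\frac\nu\delta\,\mathbb E\big[B_0\{\phi(a_0-B_0)-\phi(a_0+B_0)\}\big]+o(\nu).\tag{8}$$
The integrand is strictly positive whenever $B_0\ne0$. For small $\nu>0$, the equation $g_\nu(s)=1$ therefore has a root $s<\tau_0$, which can be chosen to tend to $\tau_0$ as $\nu\to0$.

**Step 2: dummies realize the smoothing.** Set
$$\theta=a_0s,\qquad \omega^2=\nu s^2,\qquad \tau^2=s^2+\omega^2,\qquad a=\theta/\tau.$$
Then $g_\nu(s)=1$ is equation (4) with $\rho=1/(1+\nu)$. Subtracting (4) from (2) shows that (2) holds if we define $\ell$ by
$$\ell\,\tau^2Q(0,a)=\delta\omega^2-\mathbb E\operatorname{Var}\big(H(B,sZ+\omega W)\mid B,Z\big).$$
By the Gaussian Poincaré inequality, the last expectation is at most
$$\omega^2\,\mathbb P(|B+\tau Z|>\theta)=\delta\omega^2(1-\chi_0+o(1)).$$
Since $\chi_0>0$, we get $0<\ell=O(\nu)$ and $\chi\to\chi_0$. The pair is thus admissible. Moreover, $\pi_0(a_0s)=\pi_0(\theta)<1/2$. The solution of (2)–(4) is continuous in $\ell$, so admissibility, $s<\tau_0$ and $\pi_0(a_0s)<1/2$ persist at nearby rational $\ell$.

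**Step 3: comparison.** For (i), take $v=1-\pi_0(zs)\in(1/2,1)$. By Corollary 1, the null rate is $\mathbb P(|Z|>z)$ and the TPP is $\mathbb P(|B/s+Z|>z\mid B\ne0)$. This strictly exceeds the same expression with $\tau_0$ in place of $s$.

For (ii), consider testing $B=0$ against $B\ne0$ from the observation $u=B+sZ$. The randomized test $u\mapsto\mathbb P(u+\sqrt{\tau_0^2-s^2}\,W\in E)$ has the level and power in (7). All its values lie strictly between zero and one.

The likelihood ratio $\mathbb E[e^{Bu/s^2-B^2/(2s^2)}\mid B\ne0]$ is strictly convex in $u$. The Neyman–Pearson test of the same level therefore rejects outside an interval and is almost everywhere unique. Hence it has strictly larger power. Take $I$ to be the image of that interval under $\pi_1-\pi_{-1}$, leaving infinite endpoints infinite, and apply Corollary 1.

In both cases, the same null rate and a larger TPP give a smaller FDP. ∎

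### D. The Number of Random Experiments

**Theorem 3 (Sharp thresholds).** Let $K=p^{\kappa+o(1)}$ with $\kappa\ge0$, and put $\kappa_*=\rho/(1-\rho)$. The following statements hold with probability tending to one.

(i) If $\kappa>\kappa_*$, no null is unanimous. If $\kappa<\kappa_*$, then $p^{1-\kappa/\kappa_*+o(1)}$ nulls and at least one active variable are unanimous.

Suppose further that $|\beta_j|=\mu\sqrt{2\log p}$ for all $j\in\mathcal A$, with $\mu>0$.

(ii) If $\kappa>\kappa_*$ and $\mu>2s$, the vote at level $v=1-p^{-\kappa'}$ selects exactly $\mathcal A$, for any fixed $\kappa'$ with $\kappa_*<\kappa'<\min\{\kappa,(\mu-s)^2/\omega^2\}$.

(iii) If $\kappa<\kappa_*$ or $\mu<2s$, no voting level selects exactly $\mathcal A$.

*Proof.* Given the data, variable $j$ is missed $\mathrm{Bin}(K,q_j)$ times, where $q_j=\mathbb P(\varsigma_{1j}=0\mid X,y)$. We have $\pi_0(u)=\exp\{-u^2/(2\omega^2)+O(1+|u|)\}$ and $\kappa_*=s^2/\omega^2$. Theorem 1(i) with large $m$ therefore gives, uniformly in $j$ and bounded $z$,
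$$|\beta_j+sZ_j|=s\sqrt{2z\log p}\quad\Longrightarrow\quad q_j=p^{-\kappa_*z+o(1)}.\tag{9}$$
By monotonicity of $\pi_0$, the upper bound persists for larger $|\beta_j+sZ_j|$.

We also need a counting fact. Fix $z<1$ and a set of order $p$ indices. Assign to each a deterministic unit interval at distance $\sqrt{2z\log p}\,(1+o(1))$ from zero. Then $p^{1-z+o(1)}$ of the $Z_j$ fall in their intervals. Indeed, enlarging such an interval by $n^{-c}$ multiplies its probability by $1+o(1)$, so Theorem 1(ii) and Chebyshev's inequality apply.

(i) Take $0<z<\kappa/\kappa_*$. The expected number of nulls with $Z_j^2>2z\log p$ is at most $p^{1-z}$. By (9), each other null is unanimous with conditional probability at most $\exp(-p^{\kappa-\kappa_*z-o(1)})$. This proves the upper bound, which is trivial if $\kappa=0$. When $\kappa>\kappa_*$, take $z>1$.

For the lower bound, take $\kappa/\kappa_*<z<1$. The counting fact supplies $p^{1-z+o(1)}$ nulls with $Kq_j\to0$, and by Markov's inequality most of them are unanimous. The same argument applies to the active variables, with each interval placed on the side of $\operatorname{sign}\beta_j$.

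(ii) With probability tending to one, $\max_j|Z_j|\le\sqrt{2\log p}$. Then every null has $q_j\ge p^{-\kappa_*-o(1)}$, and every active variable has $q_j\le p^{-(\mu-s)^2/\omega^2+o(1)}$. A variable is selected when it is missed fewer than $Kp^{-\kappa'}$ times. This number grows polynomially and is polynomially separated from both sets of means. Chernoff's inequality and a union bound give the claim.

(iii) The case $\kappa<\kappa_*$ follows from (i). Otherwise, choose $z$ with $z_0:=\mu^2/(4s^2)<z<1$. The counting fact gives a null $i$ with $q_i=p^{-\kappa_*z+o(1)}$. It also gives an active $j$ with $|Z_j+\beta_j/(2s)|\le1/2$, and hence $q_j=p^{-\kappa_*z_0+o(1)}$. Since $Kq_j\to\infty$ and $q_i/q_j\to0$, we have $\Phi(j)<\Phi(i)$ with probability tending to one. ∎

**Remark 2.** By Remark 1, voting achieves exact recovery with $n=O(p_1)$ throughout the Donoho–Tanner region. A single Lasso needs $n$ of order $p_1\log p$ to recover the signed support [5]. Thresholding large coefficients is a cheaper route to exact recovery. Theorem 3 identifies the cost of using supports alone. Below $\kappa_*$, an active and a null variable have identical inclusion records, so no fusion rule that treats such variables alike can succeed.

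The default forward selector in [1] is LARS, which never drops a variable. This makes a decisive difference.

**Proposition 1 (LARS).** Replace the Lasso by LARS, and assume $\|\beta\|_\infty^2=O(\sigma^2+\|\beta\|^2/n)$, as holds in Theorem 3(ii). For every polynomially bounded $K$, there are $p^{1-o(1)}$ unanimous nulls with probability tending to one.

The proof is in Appendix C.

## IV. Examples

These examples evaluate the state equations. They are not simulations. From (5) and the value of $G(1)$,
$$\frac{\ell Q(0,a)}\delta\le1-\rho\le\frac{\ell Q(0,a)}{\delta\chi+\ell t}\le\frac2{a^2}.\tag{10}$$
The last step uses $Q(0,a)\le2t/a^2$.

*Early termination.* The simulations in [1] use $n=300$, $p=1000$ and $p_1=10$. At these proportions, with strong signals, $\ell=1$ and $t=0.01$, we get $Q(0,a)\approx0.0019$ and $\chi\approx0.90$. Hence $0.006<1-\rho<0.007$ and $\kappa_*>140$. The experiments nearly coincide, which is consistent with the small returns from increasing $K$ reported in [1].

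*Late termination.* If $\delta>1$ and $\ell<\delta-1$, all $t$ near one are admissible. Since $G'\ge(2t-1)/\delta$, we have $\liminf_{t\to1}(1-\rho)\ge\ell/(\delta-1)$. Thus $\kappa_*$ can be made arbitrarily small.

*Very many dummies.* Let $\ell\to\infty$ through admissible pairs, with moderate signals. Then $t<\delta/\ell$, so $a\to\infty$ and $\rho\to1$. The bound
$$|\eta(B+\tau Z;\theta)|\le(|B|-a\sigma/2)_++\tau(|Z|-a/2)_+$$
shows that $H(B,\tau Z)+B$ has $L^2$ norm $o(1+\tau)$. By (4), $\tau$ stays bounded and $s^2\to\sigma^2+\mathbb EB^2/\delta$. This is the noise variance of the marginal statistics $X^\top y$. An excess of dummies therefore reduces the vote to the accuracy of marginal screening.

## V. Conclusion

With the Lasso as forward selector, the T-Rex vote measures each coefficient through Gaussian noise of variance $s^2$. A suitable number of dummies brings this variance below that of every ordinary Lasso fit. The correlation of two residuals determines both the null law of the votes and the number of experiments needed for exact recovery.

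The results are asymptotic and assume independent Gaussian predictors, with $T$ proportional to $p$. The gain in Theorem 2 is strict but may be small, and its tuning depends on the signal law. The limit law for LARS and the extension to dependent predictors remain open.

## Appendix: Proofs

### A. Preliminaries: Technical Lemmas

In Appendices A and B, all parameters take their finite-$p$ values. Write $U\simeq U'$ if $|U-U'|\le n^{-c}$ w.o.p. for some $c>0$. Call $U$ *tame* if $|U|\le n^c$ w.o.p. for every $c>0$. Constants are uniform in the indices and auxiliary parameters, so polynomial union bounds are allowed.

Every variable that we integrate has a polynomially bounded second moment. By the Cauchy–Schwarz and Markov inequalities, exceptional events w.o.p. contribute less than any power of $1/n$ to a conditional expectation. In particular, $\simeq$ is preserved by conditional expectations.

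For one experiment, write $A=[X\ D]$, with columns $x_1,\dots,x_N$ and $N=p+L$. Extend $\beta$ by zeros. W.o.p., $\|A\|_{\rm op}\le C$ and $\|y\|\le n^{1/2+o(1)}$. We use three published facts.

**(F1)** [20] The Lasso solution is almost surely unique. Its residual is the projection $\Pi_\lambda(y)$ onto $\{u:\|A^\top u\|_\infty\le\lambda\}$, and $\operatorname{div}\Pi_\lambda=n-\|\hat b\|_0$ almost everywhere.

Since $\Pi_\lambda(y)=\lambda\Pi_1(y/\lambda)$, the ratio $\|r(\lambda)\|/\lambda$ is nonincreasing, and
$$\|r(\lambda)\|\le\|y\|,\qquad \|r(\lambda)-r(\lambda')\|\le2\|y\|\,|\lambda-\lambda'|/\lambda.\tag{A.1}$$

**(F2)** [21, Theorem 1] With probability at least $1-Ce^{-cn}$, every $b$ satisfies $\|Ab\|\ge\frac14\|b\|-9\sqrt{(\log N)/n}\,\|b\|_1$.

As $\|\hat b\|_1\le\|y\|^2/(2\lambda)$, it follows that $\|\hat b(\lambda)\|\le n^{1/2+o(1)}$ w.o.p., uniformly for $\lambda$ bounded away from zero.

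**(F3)** [16, Proposition 3.1, Theorem 3.2, Corollary 4.1 of the arXiv version] Fix $n/N$, $\sigma$ and a compact interval of positive penalties. Suppose $\|\beta\|^2\le CN$, or $\|\beta\|_0\le s_0N$ with $s_0(1+a^2)+(1-s_0)Q(0,a)<n/N$ for some $a$. For each $\lambda$, equations (2), (3) and $\lambda=\chi a\tau$ have a unique positive solution. Put $\hat\tau=\sqrt n\|r\|/(n-\|\hat b\|_0)$. Uniformly in $\beta$, $\lambda$ and $u\in(0,1]$,
$$\mathbb P\big(\big|\|r\|^2/n-\chi^2\tau^2\big|\ge\sqrt u\big)\le Cu^{-2}e^{-cNu^2},\qquad \mathbb P(|\hat\tau-\tau|\ge u)\le Cu^{-6}e^{-cNu^6}.$$

For strong signals, the sparsity condition follows from (6).

**Lemma 1 (Parameters).** For large $p$ and $a'$ in a fixed neighborhood of $a$, equations (2) and (3) with $a'$ in place of $a$ define $\tau(a')$, $\chi(a')$ and $\lambda(a')=\chi(a')a'\tau(a')$. These are uniformly Lipschitz and bounded away from zero and infinity. At $a'=a$, they and $\rho$ converge to their limiting values.

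*Proof.* With $x=1/\tau$, equation (2) reads $\sigma^2x^2+n^{-1}\sum_iQ(\beta_ix,a')=1$. The second term is nondecreasing in $x$ and uniformly Lipschitz in $a'$. It converges pointwise by A-1. Hence the root exists and converges, and $\sigma^2x^2$ is Lipschitz in $a'$. For $x$ bounded below, $\mathbb P(|\beta_ix+Z|>a')$ is Lipschitz in $(x,a')$ uniformly in $\beta_i$. This handles $\chi$ and $\lambda$. The contraction (5) gives the convergence of $\rho$. ∎

Put $\lambda_*=\lambda(a)$. In Lemmas 2 and 3, the penalty is any $\lambda(a')$, with its own parameters. By (F3),
$$\|r\|/\sqrt n\simeq\chi\tau,\qquad 1-\|\hat b\|_0/n\simeq\chi.\tag{A.2}$$
For a set $J$ of columns, let $\Pi^J$ be the projection for the design $A_{-J}$. Put $y^J=y-A_J\beta_J$ and $r^J=\Pi^J(y^J)$. The vector $r^J$ is independent of $A_J$.

**Lemma 2 (Removing columns).** Let $|J|\le2$ and $|h|\le n^{1/5}$. Then (A.2) also holds for the design $A_{-J}$, signal $\beta_{-J}$ and noise variance $\sigma^2+h^2/n$.

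*Proof.* Change the law of $(A,y)$ in two steps: set $\beta_J=0$, then raise the noise variance. The two likelihood ratios have second moments
$$\Big(1-\frac{2\|\beta_J\|^2}{n\sigma^2}\Big)^{-n/2}\le e^{n^{o(1)}},\qquad \Big(1-\frac{h^4}{n^2\sigma^4}\Big)^{-n/2}=O(1).$$
By Cauchy–Schwarz, (A.2) still holds w.o.p. for the full design under the new law.

Now $A_J$ is independent of $(A_{-J},y)$. Given the latter, with $\|y\|\le n^{1/2+o(1)}$, the event $\|A_J^\top\Pi^J(y)\|_\infty\le\lambda$ has probability at least $n^{-o(1)}$. On this event the full and reduced solutions coincide. The reduced failure probability is thus at most $n^{o(1)}$ times the full one, plus the probability that $\|y\|$ is too large. ∎

**Lemma 3 (One coordinate).** Put $\xi_j=x_j^\top r^j/\chi$ and $h_j=\hat b_j-\beta_j$. For some $c_0>0$,
$$\sup_{|h|\le n^{c_0}}\big|x_j^\top\Pi^j(y^j-hx_j)-\chi(\xi_j-h)\big|\simeq0.\tag{A.3}$$
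Moreover, $h_j\simeq H(\beta_j,\xi_j)$ and $x_j^\top r\simeq\chi(\xi_j-h_j)$, and both $\xi_j$ and $\|r-r^j\|$ are tame. The same holds after one other column has been removed.

*Proof.* Fix $0<|h|\le n^{1/5}$ and condition on $(A_{-j},w)$. The function
$$f(x)=x^\top[\Pi^j(y^j-hx)-\Pi^j(y^j)]$$
satisfies $|f(x)|\le|h|\|x\|^2$ and is $4|h|$-Lipschitz on $\{\|x\|\le2\}$. By Gaussian concentration, $f(x_j)$ is w.o.p. within $|h|n^{-1/4}$ of its conditional mean.

By Stein's identity and (F1), that mean is $-h$ times the conditional mean of $1-\|b'\|_0/n$, where $b'$ is the reduced solution for the response $y^j-hx_j$. This response has noise variance $\sigma^2+h^2/n$. Lemma 2 therefore gives $|f(x_j)+\chi h|\le|h|n^{-c}$ w.o.p. Choose $c_0<\min(c,1/5)$ and use a grid of mesh $1/n$ in $h$. This proves (A.3).

Given $(A_{-j},w)$, the variable $\xi_j$ is centered Gaussian with variance $\simeq\tau^2$, so it is tame. Minimize (1) over all coordinates except $b_j=\beta_j+h$. The resulting convex function of $h$ has subdifferential
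$$-x_j^\top\Pi^j(y^j-hx_j)+\lambda\,\partial|\beta_j+h|.$$
On $|h|\le n^{c_0}$, this is within $n^{-c}$ of the subdifferential of $\frac\chi2(h-\xi_j)^2+\lambda|\beta_j+h|$. The latter function is strongly convex, and its minimizer $H(\beta_j,\xi_j)$ has modulus at most $|\xi_j|+\theta$. Hence $h_j\simeq H(\beta_j,\xi_j)$.

Finally, $r=\Pi^j(y^j-h_jx_j)$. This gives the formula for $x_j^\top r$ and the bound $\|r-r^j\|\le|h_j|\|x_j\|$. Lemma 2 with $|J|=2$ gives the last assertion. ∎

Let $\varphi$ be the even function that equals $0$ on $[0,1-n^{-1/20}]$, equals $1$ on $[1,\infty)$, and is linear in between.

**Lemma 4 (Concentration).** Fix $\lambda_0>0$ and a set $I$ of columns. The quantities $\langle r_1,r_2\rangle/n$ and $n^{-1}\sum_{i\in I}\varphi(x_i^\top r/\lambda)$ are $\simeq$ their means, simultaneously for $\lambda\in[\lambda_0,n]$.

*Proof.* The vector $(X,D_1,D_2,w/(\sigma\sqrt n))$ has i.i.d. $\mathcal N(0,1/n)$ entries. Let $\mathcal E$ be the set on which the bounds above for $\|A\|_{\rm op}$, $\|y\|$ and $\|\hat b\|$ hold in both experiments.

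Take two points of $\mathcal E$ at distance $d\le n^{-1/4}$, with solutions $b,b'$ in a given experiment. Monotonicity of $\partial\|\cdot\|_1$ gives $\langle A^\top r-A'^\top r',b-b'\rangle\ge0$. Therefore
$$\|r-r'\|^2\le\|r-r'\|\big(\|y-y'\|+d\|b'\|\big)+d\|r'\|\|b-b'\|\le n^{1+o(1)}d.$$
So $\|r-r'\|/\sqrt n\le n^{-1/8+o(1)}$, and each of the two quantities changes by at most $n^{-1/20}$.

The parts of $\mathcal E$ where a quantity is at most, or at least, its median each have probability at least $1/3$. By Gaussian isoperimetry, their $n^{-1/4}$-neighborhoods have overwhelming probability. This gives concentration about the median and hence about the mean. A polynomial grid and (A.1) give uniformity in $\lambda$. ∎

**Lemma 5 (Termination).** For some $c>0$, w.o.p. $\lambda(a-n^{-c})\le\lambda_k\le\lambda(a+n^{-c})$. In particular, $\lambda_k\simeq\lambda_*$.

*Proof.* The number of nonzero coefficients in $I$ is at most $\sum_{i\in I}\varphi(x_i^\top r/\lambda)$. For a dummy $i$, we have $|x_i^\top r|=\min(\lambda,|x_i^\top r^i|)$. If $\lambda\ge\lambda(a')$, then $x_i^\top r^i/\lambda$ is conditionally centered Gaussian with standard deviation at most
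$$\frac{\|r^i(\lambda(a'))\|}{\sqrt n\,\lambda(a')}\simeq\frac1{a'}.$$
By Lemma 4, w.o.p. at most $L\mathbb P(|Z|>a')+n^{1-c}$ dummies are included at every $\lambda\in[\lambda(a'),n]$. For $\lambda>n$, the solution is zero w.o.p.

At $\lambda(a')$, Lemma 3 shows that $|x_j^\top r|/\lambda\simeq\min(1,|\beta_j+\xi_j|/\theta)$. By Lemma 4, w.o.p. at most $\sum_{j\le p}\mathbb P(|\beta_j+\tau Z|>\theta)+n^{1-c}$ original variables are included. Subtract this from the total in (A.2) and use (3). At least $L\mathbb P(|Z|>a')-n^{1-c}$ dummies are then included, after decreasing $c$.

The constant $c$ does not depend on $a'$. Take $a'=a\pm n^{-c/2}$ and recall that $L\mathbb P(|Z|>a)=T$. ∎

From now on, $r_k$, $h_{kj}$ and $\xi_{kj}$ refer to experiment $k$ at the penalty $\lambda_*$.

**Lemma 6 (Residual correlation).** $\langle r_1,r_2\rangle/n\simeq\chi^2s^2$.

*Proof.* Define $\varrho$ by $\mathbb E\langle r_1,r_2\rangle=n\chi^2\tau^2\varrho$. The residuals are conditionally i.i.d., so (A.2) gives $0\le\varrho\le1+O(n^{-c})$. Truncate $\varrho$ at one. We use the identity
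$$\langle r_1,r_2\rangle=\langle r_1,w\rangle-\sum_i h_{2i}\,x_i^\top r_1,\tag{A.4}$$
where $i$ runs over the columns of $[X\ D_2]$. Stein's identity and (F1) give $\mathbb E\langle r_1,w\rangle/n=\sigma^2\chi+O(n^{-c})$.

For a column of $D_2$, put $r_1^i=r_1$, $\xi_{1i}=x_i^\top r_1/\chi$ and $h_{1i}=0$. For every $i$, the pair $(\xi_{1i},\xi_{2i})$ is centered Gaussian given $(r_1^i,r_2^i)$. By (A.2) and Lemmas 3 and 4, its variances are $\simeq\tau^2$ and its covariance is $\simeq\varrho\tau^2$. Lemma 3 now gives
$$\mathbb E[h_{2i}x_i^\top r_1]=\chi\,\mathbb E\big[H(\beta_i,\tau Z_2)\{\tau Z_1-\mathbf 1_{i\le p}H(\beta_i,\tau Z_1)\}\big]+O(n^{-c}),$$
where $Z_1,Z_2$ have correlation $\varrho$. Gaussian integration by parts yields
$$\mathbb E[\tau Z_1H(\beta_i,\tau Z_2)]=\varrho\tau^2\,\mathbb P(|\beta_i+\tau Z|>\theta).$$
These probabilities sum to $n(1-\chi)$. Taking expectations in (A.4) therefore gives
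$$\chi^2\tau^2\varrho=\chi\tau^2G(\varrho)-\chi(1-\chi)\tau^2\varrho+O(n^{-c}).$$
That is, $\varrho=G(\varrho)+O(n^{-c})$. By (5), $\varrho=\rho+O(n^{-c})$. Lemma 4 completes the proof. ∎

**Lemma 7 (Inclusion).** W.o.p., $\varsigma_{kj}=\operatorname{sign}\eta(\beta_j+\xi_{kj}+\Delta_{kj};\theta)$, where $\Delta_{kj}\simeq0$.

*Proof.* The optimality condition in the proof of Lemma 3 shows that
$$\operatorname{sign}\hat b_j(\lambda)=\operatorname{sign}\eta\big(x_j^\top\Pi^j_\lambda(y);\lambda\big).$$
Cover the interval in Lemma 5 by a grid of values $\lambda(a')$ with mesh $O(n^{-2})$. At each grid point, (A.3) with $h=-\beta_j$ gives
$$x_j^\top\Pi^j_\lambda(y)\simeq x_j^\top r^j(\lambda)+\chi(a')\beta_j.$$
By Lemma 1, $\chi(a')\beta_j\simeq\chi\beta_j$. By (A.1), the conditionally centered Gaussian variable $x_j^\top(r^j(\lambda)-r^j(\lambda_*))$ has standard deviation $\simeq0$.

Use (A.1) again between grid points. We obtain $x_j^\top\Pi^j_{\lambda_k}(y)\simeq\chi(\beta_j+\xi_{kj})$. The right side is tame, so we may multiply by $\theta/\lambda_k\simeq1/\chi$. ∎

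### B. Proofs of Theorem 1 and Corollary 1

**Construction.** Fix $j\le p$. Put $g=\sqrt n\,x_j$, $\mathcal G=\sigma(X_{-j},w)$ and $U_k=r_k^j/(\chi\sqrt n)$. Let $\mathbb E_D$ integrate over the dummies only, and put $\bar U=\mathbb E_DU_1$.

By Lemmas 2, 3 and 6, $\|U_1\|^2\simeq\tau^2$ and $\langle U_1,U_2\rangle\simeq s^2$. Conditional expectations give $\langle U_1,\bar U\rangle\simeq s^2$ and $\|\bar U\|^2\simeq s^2$. Define
$$e=\bar U/\|\bar U\|,\qquad Z_j=\langle g,e\rangle,\qquad \zeta_k=U_k-\langle U_k,e\rangle e,$$
using a fixed unit vector for $e$ if $\bar U=0$. Since $e$ is $\mathcal G$-measurable, $Z_j$ is exactly standard normal. With $Y=\beta_j+sZ_j$,
$$\|\zeta_1\|\simeq\omega,\qquad \langle\zeta_1,\zeta_2\rangle\simeq0,\qquad \beta_j+\xi_{1j}+\Delta_{1j}\simeq Y+\langle g,\zeta_1\rangle.\tag{B.1}$$
Choose $d=n^{-c}$ to bound all three errors w.o.p.

**Part (i).** Let $I=\{u:\operatorname{sign}\eta(u;\theta)=\varsigma\}$. Obtain $I_+$ and $I_-$ by moving each finite endpoint of $I$ outward and inward, respectively, by $2d^{1/8}$. Put
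$$\psi_\pm(u)=\exp\{-d^{-1/4}\operatorname{dist}(u,I_\pm)\},\qquad f_\pm=n^{-m}+\mathbb E_D\,\psi_\pm(Y+\langle g,\zeta_1\rangle).$$
Each $\psi_\pm$ equals one on $I_\pm$ and is at most $e^{-d^{-1/8}}$ outside the $d^{1/8}$-neighborhood of $I_\pm$. Lemma 7 and (B.1) give, w.o.p.,
$$f_--2n^{-m}\le\mathbb P(\varsigma_{1j}=\varsigma\mid X,y)\le f_+.\tag{B.2}$$

Fix $\mathcal G$ and $Z_j$, and view $f=f_\pm$ as a function of the component of $g$ orthogonal to $e$. We have $|\psi_\pm'|\le d^{-1/4}\psi_\pm$. Expanding the squared gradient with two independent dummy matrices gives, almost everywhere,
$$\|\nabla f\|^2\le d^{-1/2}\Big(d\,(f-n^{-m})^2+\mathbb E_D\big[|\langle\zeta_1,\zeta_2\rangle|\,\mathbf 1\{|\langle\zeta_1,\zeta_2\rangle|>d\}\big]\Big).$$
The last expectation is $\mathcal G$-measurable and is at most $dn^{-2m}$ w.o.p. On that event, $\|\nabla f\|^2\le d^{1/2}f^2$, so $\log f$ is globally $d^{1/4}$-Lipschitz.

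By Gaussian concentration, $\log f$ is w.o.p. within $d^{1/8}$ of its conditional mean. By the Gaussian bound on exponential moments, that mean is within $d^{1/2}/2$ of $\log\mathbb E[f\mid\mathcal G,Z_j]$. Thus, w.o.p.,
$$f_\pm=\big(1+O(d^{1/8})\big)\big(n^{-m}+\mathbb E_D\mathbb E_W\psi_\pm(Y+\|\zeta_1\|W)\big).$$

It remains to compare Gaussian probabilities. Suppose $\omega'$ and the finite endpoints of an interval $I'$ are within $O(d^{1/8})$ of $\omega$ and those of $I$. Uniformly in $u$,
$$\mathbb P(u+\omega'W\in I')=\big(1+O(d^{1/8}\log n)\big)\pi_\varsigma(u)+O(n^{-m}).$$
For $|u|\le C\sqrt{\log n}$, this follows by mapping $I'$ affinely onto $I$ and comparing densities on $|W|\le C\sqrt{\log n}$. For larger $|u|$, both probabilities are within $n^{-m}$ of the same value in $\{0,1\}$. Together with (B.2) and a union bound over $j$, this proves (i).

**Part (ii).** Repeat the construction with $U_k'=r_k^{\{i,j\}}/(\chi\sqrt n)$, obtaining a unit vector $e'$. Lemma 3 gives $\|U_k-U_k'\|\simeq0$ and hence $\|e-e'\|\simeq0$. The pair $(e,e')$ is independent of $x_j$, so $Z_j\simeq\sqrt n\,x_j^\top e'$. By symmetry, $Z_i\simeq\sqrt n\,x_i^\top e'$. These two variables are independent standard normals, because $e'$ is independent of $(x_i,x_j)$. ∎

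**Proof of Corollary 1.** Let $K$ be fixed. As in part (ii), $\xi_{kj}\simeq\sqrt n\,x_j^\top U_k'$, and likewise for $i$. Given the $U_k'$, these form two independent Gaussian vectors. Each has covariance $\simeq s^2\mathbf 1\mathbf 1^\top+\omega^2I_K$, which is the covariance of $(sZ+\omega W_k)_{k\le K}$.

By Lemma 7, variable $j$ is selected with probability $F_v(\beta_j)+o(1)$. Both $i$ and $j$ are selected with probability $F_v(\beta_i)F_v(\beta_j)+o(1)$. The errors are uniform in the indices.

If $K\to\infty$, conditional independence of the experiments and Theorem 1(i) give
$$\Phi(j)-1+\pi_0(\beta_j+sZ_j)\to0,\qquad \Psi(j)-(\pi_1-\pi_{-1})(\beta_j+sZ_j)\to0.$$
Up to an event of uniformly vanishing probability, selection is then equivalent to $\beta_j+sZ_j$ lying outside a fixed interval. Theorem 1(ii) gives the same two probability estimates.

In both cases $F_v$ is continuous on $[-\infty,\infty]$. Chebyshev's inequality and A-1 finish the proof. ∎

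### C. Proof of Proposition 1

Parametrize LARS by the common absolute inner product $\lambda$ of the included columns $S$ with the residual. Let $P_S$ be the projection onto their span. On each segment,
$$r=(I-P_S)y+\lambda A_S(A_S^\top A_S)^{-1}\varsigma$$
for a sign vector $\varsigma$. The two terms are orthogonal, so $\|r\|$ decreases along the path. Hence $\|P_Sr\|\le\|P_Sy\|$ and $\|r-y\|\le2\|P_Sy\|$.

Put $u=\|y\|/\sqrt n$ and $\bar\lambda=u(\log p)^{1/4}$. At $\bar\lambda$ we have $|S|\bar\lambda^2\le\|A^\top r\|^2\le C\|y\|^2$. Thus $|S|\le Cn/\sqrt{\log p}<T$, and the experiment has not terminated. The same size bound holds if a null column is removed.

Given $y$, the vector $A^\top y$ is Gaussian with mean $\beta u^2/(\sigma^2+\|\beta\|^2/n)$ and covariance at most $u^2I$. By the hypothesis on $\beta$, the entries of the mean are $O(u)$ w.o.p. There are $e^{o(n)}$ sets $S$ of the size above. Gaussian concentration and a union bound show that, w.o.p., all of them satisfy $\sigma_{\min}(A_S)\ge1/2$ and $\|A_S^\top y\|=o(\|y\|)$.

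Consequently, for all nulls $j$ and all $k$, the residual $r_k^j$ at $\bar\lambda$ of the path without $j$ satisfies $\|r_k^j-y\|=o(\|y\|)$. The vector $r_k^j-y$ is independent of $x_j$. A union bound over the polynomially many pairs gives, with probability tending to one,
$$\max_{j,k}|x_j^\top(r_k^j-y)|=o\big(u\sqrt{\log p}\big).$$

If $j$ has not entered experiment $k$ by $\bar\lambda$, the two paths agree up to that point and $|x_j^\top r_k^j|\le\bar\lambda$. Then $|x_j^\top y|/u=o(\sqrt{\log p})$. For null $j$, the variables $x_j^\top y/u$ are i.i.d. standard normal, so $p^{1-o(1)}$ of them violate this bound. These nulls enter every experiment, and LARS never removes them. ∎
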